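# Maximising the Kurtosis Sign Contrast in Underdetermined Noisy Mixtures: Convex with One Source of the Sought Sign, NP-Hard with Two, Additively Approximable with Any Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extraction of a source of known kurtosis sign from a real linear mixture of arbitrarily many independent sources, in Gaussian noise of unknown covariance. Given the cumulants of the $m$ observations, the task is to maximise the signed fourth order cumulant of the output over filters of at most unit output variance. We show that its complexity is governed by the number $p$ of sources with the sought sign, however many have the other sign. If $p=1$ and some output has the sought sign, the maximiser is unique up to sign and is given exactly by a semidefinite program. If $p=2$, deciding whether the maximum is positive is NP-hard. For any $p$, a randomised algorithm comes within $\epsilon\Lambda$ of the maximum in time $(2p)^{O(1/\epsilon^2)}\mathrm{poly}(m)$, where $\Lambda$ bounds the moduli of those $p$ kurtoses. A deterministic cost polynomial in $1/\epsilon$ is possible for each fixed $p$, and impossible for unrestricted $p$ unless P = NP. When no source has positive kurtosis, it follows that the constant modulus cost can be minimised globally, to any fixed additive error, in randomised polynomial time.

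**Key words:** Contrast, Blind Source Extraction, Underdetermined Mixtures, Semidefinite Programming, Complexity

## 1 Introduction

Blind source extraction asks for one of the independent signals behind a set of observations, whereas Independent Component Analysis (ICA) asks for all of them. We consider the real instantaneous model

$$y=Mx+\eta .\tag{1}$$

The $n$ sources $x_l$ are independent, with zero mean, unit variance and finite kurtosis $\kappa_l=\mathrm E\,x_l^4-3$. The noise $\eta$ is centred, Gaussian and independent of $x$. Its covariance and the matrix $M\in\mathbb R^{m\times n}$ are unknown and arbitrary, and $n$ may be far larger than $m$. After redundant observations are discarded, prewhitening gives a vector with identity covariance,

$$z=\sum_{l=1}^n a_lx_l+\eta',\qquad \sum_{l=1}^n a_la_l^T\preceq I .\tag{2}$$

For square noiseless mixtures, Phlypo, Zarzoso, Comon, D'Asseler and Lemahieu [1] proved that the sum of the output kurtoses, weighted by the source kurtosis signs, is a contrast. They used it to target a source whose sign differs from all the others. In (2) a complete separation need not exist, so we keep the term of their contrast that belongs to a single output. For the sought sign $\sigma=\pm1$, put $\lambda_l=\sigma\kappa_l$ and

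$$\Psi(u)=\sigma\,\mathrm{Cum}_4(u^Tz)=\sum_l\lambda_l(a_l^Tu)^4,\qquad \Psi_\star=\max_{|u|\le1}\Psi(u).\tag{3}$$

Thus $\Psi_\star>0$ exactly when some output has the sought sign, and the maximum is then attained on the unit sphere. We number the sources so that

$$0<\lambda_l\le\Lambda\quad(1\le l\le p),\qquad \lambda_l\le0\quad(l>p).$$

For a subgaussian target, $\Lambda=2$ is always valid. No bound is placed on the kurtoses of the other sign.

Criterion (3) is classical [2]. In square noiseless mixtures its positive local maxima extract sources [3], and RobustICA [4] climbs it for a prescribed sign. When the mixture cannot be inverted, poor local optima appear [5]. The theory for that case describes the stationary points [6], compares suitable optima with the Wiener filter [7], and proves convergence from a good starting point [8]. Semidefinite relaxations have also been proposed [9, 10]. To our knowledge, none is known to reach the global optimum for a general mixture (2). Fourth order methods that first identify $M$ [11, 12] need $n=O(m^2)$ and conditions on its columns.

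When all the signs agree, (3) is the computation of a $2\to4$ matrix norm. Barak et al. [13] approximate its value additively in quasi-polynomial time. The covering nets of Brandão and Harrow [14] require an explicit decomposition, which here means knowing the mixing matrix. The blind polynomial-time method of Schramm and Steurer [15] treats nearly orthonormal components with a small error term.

This paper classifies the complexity of (3) according to $p$, with no condition on $M$ or $n$. The hypothesis of [1], namely $p=1$, makes the problem convex (Theorem 1), and the solution is close to the Wiener filter whenever that filter performs well enough (Theorem 2). For every $p$ there is a polynomial-time additive approximation scheme (Theorem 3). Exact maximisation is already NP-hard for $p=2$ (Theorem 4). The proofs are in Appendices A to D.

## 2 Methods

### 2.1 From Filters to Matrices

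Symmetric $m\times m$ matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}XY$. On this space, $\mathcal I$ is the identity operator, $L\otimes L$ is the operator $X\mapsto\langle L,X\rangle L$, and $\preceq$ compares quadratic forms. The cumulants of $z$ define the operator used in JADE [16]:

$$\mathcal T(X)_{ij}=\sigma\sum_{h,k}\mathrm{Cum}(z_i,z_j,z_h,z_k)X_{hk},\qquad \mathcal T=\sum_l\lambda_l\,(a_la_l^T)\otimes(a_la_l^T).$$

Let $q(X)=\langle X,\mathcal TX\rangle$, so that $q(uu^T)=\Psi(u)$, and let

$$\mathcal D=\{X\succeq0:\ \operatorname{tr}X\le1\}.$$

Dropping the rank constraint loses nothing. By Proposition 1 of Appendix A,

$$\max_{X\in\mathcal D}q(X)=\Psi_\star ,\tag{4}$$

and any $X\in\mathcal D$ can be converted into a filter whose contrast is at least $q(X)$.

### 2.2 Kurtosis Signs and Convexity

Let $\mathcal P_0$ be the sum of the first $p$ terms of $\mathcal T$. By (2), $\sum_l(a_l^TXa_l)^2\le\sum_l|Xa_l|^2\le\langle X,X\rangle$. Hence

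$$\mathcal T\preceq\mathcal P_0\preceq\Lambda\mathcal I,\qquad\operatorname{rank}\mathcal P_0\le p .\tag{5}$$

In particular $\mathcal T$ has at most $p$ positive eigenvalues. The operator $\mathcal P_0$ is not observable, so each method below computes its own splitting

$$\mathcal T=\mathcal P-\mathcal N,\qquad \mathcal P=\sum_kL_k\otimes L_k,\qquad\mathcal N\succeq0 .\tag{6}$$

In the algorithms we divide $\mathcal T$ by $\Lambda$, and so take $\Lambda=1$.

**One Source of the Sought Sign.** For $p=1$, take $\mathcal P=L\otimes L$ to be the positive spectral part of $\mathcal T$. For each of the two signs, consider the semidefinite program

$$\text{minimise }\operatorname{tr}X\quad\text{subject to}\quad X\succeq0,\qquad\sqrt{1+\langle X,\mathcal NX\rangle}\le\pm\langle L,X\rangle .\tag{7}$$

**Several Sources of the Sought Sign.** Given (6), write $\mathcal LX=(\langle L_k,X\rangle)_k$. For any vector $w$, the function

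$$\phi_w(X)=2w^T\mathcal LX-|w|^2-\langle X,\mathcal NX\rangle=q(X)-|\mathcal LX-w|^2\tag{8}$$

is a concave minorant of $q$. Let $X_w$ maximise it over $\mathcal D$.

For small $p$, we take the positive spectral part as $\mathcal P$ and let $w$ run over a grid. For large $p$, we draw $w$ at random, which requires control of $V(\mathcal P)=\sum_kL_k^2$. This matrix is linear in $\mathcal P$, since it equals $\sum_\alpha\mathcal P(B_\alpha)B_\alpha$ for any orthonormal basis $(B_\alpha)$ of the symmetric matrices. We can therefore select $\mathcal P$ by the semidefinite constraints

$$\mathcal P\succeq0,\qquad\mathcal P\succeq\mathcal T,\qquad V(\mathcal P)\preceq2I,\qquad\operatorname{tr}V(\mathcal P)\le2p .\tag{9}$$

**Table 1.** Extraction with any number of sources of the sought sign

| Step | Operation |
|---|---|
| 1 | Find $\mathcal P$ satisfying (9), and diagonalise it to obtain (6). |
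| 2 | Set $t=\sqrt{32e\lceil\ln 2p\rceil}\,/\epsilon$. |
| 3 | Draw $\lceil4e^{t^2}\rceil$ independent standard Gaussian vectors $g$, and compute $X_{g/t}$ for each. |
| 4 | Keep the matrix with the largest $q$, and convert it into a filter by Proposition 1. |

**Computational Conventions.** The cumulants are given as rational numbers, and $\mathrm{poly}(\cdot)$ includes a polynomial dependence on their length. Eigendecompositions, Gaussian draws and convex programs are written as exact. Our time bounds use only concave maximisation over $\mathcal D$ and the search for a point of (9). Both sets are bounded and contain a ball of radius $1/\mathrm{poly}(m)$. The ellipsoid method [17] thus reaches accuracy $\delta$ in time $\mathrm{poly}(m,\log(1/\delta))$, and these errors enter our inequalities additively.

## 3 Results

For $0<\epsilon<1$, call $u$ *$\epsilon$-optimal* if $|u|\le1$ and $\Psi(u)\ge\Psi_\star-\epsilon\Lambda$. When $\Psi_\star>\epsilon\Lambda$, such a filter is nonzero, and normalising it does not lower its contrast. The algorithms receive only $\mathcal T$, $\Lambda$, $p$ and $\epsilon$.

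**A Source with a Unique Kurtosis Sign.**

**Theorem 1.** *Let $p=1$ and $\Psi_\star>0$.*

*(i) The maximiser $u_\star$ is unique up to sign, and $\pm u_\star$ are the only stationary points of $\Psi$ on the unit sphere with a positive value. Moreover,*

$$q(X)\le\Psi_\star\,(u_\star^TXu_\star)^2\quad\text{for all }X\succeq0 .\tag{10}$$

*In particular, $\Psi(u)\le\Psi_\star(u_\star^Tu)^4$ for all $u$.*

*(ii) Program (7) is feasible for exactly one sign. Its unique solution is $u_\star u_\star^T/\sqrt{\Psi_\star}$.*

*(iii) An $\epsilon$-optimal filter can be computed deterministically in time $\mathrm{poly}(m,\log(1/\epsilon))$.*

**Performance Measure.** The signal to interference plus noise ratio of a filter for source 1 is

$$\mathrm{SINR}(u)=\frac{(a_1^Tu)^2}{|u|^2-(a_1^Tu)^2}.$$

Its maximum $S=|a_1|^2/(1-|a_1|^2)$ is attained by the Wiener filter $a_1$, which is not available blindly. If $p=1$ and $|a_1|=1$, then $u_\star=\pm a_1$ and the extraction is perfect. For finite $S$, the loss depends on the kurtosis ratio $\gamma=\max_{l\ge2}|\kappa_l|/|\kappa_1|$.

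**Theorem 2.** *Let $p=1$ and $\sqrt\gamma<S<\infty$. Then $\Psi_\star>0$ and*

$$\frac{S}{\mathrm{SINR}(u_\star)}\le1+\left(\frac{\gamma\,(1+S)}{S^2-\gamma}\right)^2 .\tag{11}$$

*The order $\gamma^2/S^2$ is optimal as $S\to\infty$. Precisely, fix $\gamma>0$ and any map from second and fourth order cumulants to filters. There are mixtures with $m=2$, $n=3$, $p=1$, ratio $\gamma$ and arbitrarily large $S$, on which this map gives $S/\mathrm{SINR}\ge1+\gamma^2/(250S^2)$.*

For example, if $\gamma=1$ and the Wiener filter reaches 10 dB, program (7) loses less than 0.06 dB, for any number of interferers.

**Several Sources with the Sought Sign.**

**Theorem 3.** *For every mixture (2) and every $p\ge1$, an $\epsilon$-optimal filter can be computed*

*(i) deterministically, in time $(39/\epsilon)^{p/2}\,\mathrm{poly}(m,\log(1/\epsilon))$;*

*(ii) with probability at least $3/4$, in time $(2p)^{O(1/\epsilon^2)}\,\mathrm{poly}(m)$, by Table 1. Here $p$ may be replaced by $m$, in which case it need not be known.*

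**Corollary 1.** *If no source has positive kurtosis, the constant modulus cost $\mathrm E((v^Ty)^2-1)^2$ can be minimised over $v\in\mathbb R^m$ to additive error $\epsilon$, with probability at least $3/4$, in time $(2m)^{O(1/\epsilon^2)}\mathrm{poly}(m)$.*

Treating delayed symbols as separate sources, this covers real finite impulse response channels with independent subgaussian symbols and Gaussian noise. The equaliser may have any number $m$ of coefficients, including too few to invert the channel.

**Limits on the Attainable Accuracy.**

**Theorem 4.** *Let the input be a rational operator $\mathcal T$, promised to come from a mixture (2).*

*(i) For $p=2$, deciding whether $\Psi_\star>0$ is NP-hard, even if all $|\kappa_l|=1$. Unless P = NP, no deterministic algorithm finds an $\epsilon$-optimal filter for these mixtures in time $\mathrm{poly}(m,\log(1/\epsilon))$.*

*(ii) For unrestricted $p$, unless P = NP, no deterministic algorithm finds one in time $\mathrm{poly}(m,1/\epsilon)$.*

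**Influence of Estimation Errors.**

**Corollary 2.** *Suppose only a fully symmetric estimate of the cumulant tensor is available, whose operator is within a known distance $\Delta$ of $\mathcal T$ in operator norm. Then Theorems 1(iii) and 3 hold with the guarantee $\Psi(u)\ge\Psi_\star-\epsilon\Lambda-3\Delta$.*

If the eighth moments of the sources are uniformly bounded, so are those of the $z_i$, by Rosenthal's inequality. From $N_s$ independent samples of $z$, each of the $m^4$ cumulants is then estimated with mean square error $O(1/N_s)$. By Markov's inequality, $\Delta=O(m^2/\sqrt{N_s})$ with probability $0.99$, independently of $n$.

## 4 Discussion

Even for $p=1$, local ascent can fail. With two sensors and three sources one can have

$$\Psi(u)\propto3u_1^4-(u_1+u_2)^4-(u_1-u_2)^4 .$$

The filter $(0,1)$ contains nothing of the target, yet it is a strict local maximum on the circle, with a negative value. Theorem 1 shows that no such trap has a positive value. The sign of the output kurtosis at a stationary point therefore certifies global optimality, and program (7) removes the need for a starting point.

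The authors of [1] observed that extraction improves with the kurtosis gap. In underdetermined mixtures there is a bias even with exact statistics, and Theorem 2 shows that its worst case is governed by the kurtosis ratio. The comparison with the Wiener filter follows Schniter and Johnson [7], whose bound on the excess error $1/\mathrm{SINR}-1/S$ has order $S^{-2}$ under more general kurtosis patterns. In our setting, (11) gives order $S^{-3}$.

Theorem 3(ii) also applies when all the signs agree. With $p$ replaced by $m$, its proof uses the bound $\Lambda$ only through $V(\mathcal P_0)\preceq\Lambda I$. For $\Psi(u)=\|Au\|_4^4$ one may thus take $\Lambda=\|A\|_{2\to2}^2\|A\|_{2\to\infty}^2$. This is the error scale of [13], reached here in polynomial time and without the explicit decomposition needed in [14].

Several ingredients are borrowed. The grid over the nonconcave directions goes back to Vavasis [18]. Gaussian contraction of a tensor, with its variance controlled by convex constraints, comes from [19, 15]. The Gaussian shift estimate is the one used to prove the dual Sudakov inequality [20]. We combine these with (4), (8) and (9) to handle arbitrary directions and unbounded interference of the other sign. Theorem 4(i) is in the spirit of the hardness of quadratic programming with one negative eigenvalue [21]. There the difficulty is encoded in a polytope, whereas here it must be encoded in a sum of fourth powers.

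The exponent in Table 1 is too large for practical use, and we do not know the best dependence on $\epsilon$. Our results concern the single-output contrast (3). They do not settle the convergence of the pairwise sweeps of [1].

## 5 Conclusion

In real mixtures of independent sources with Gaussian noise, the difficulty of maximising the kurtosis contrast depends on how many sources share the sought sign. With one such source, whose sign is visible at some output, the problem is a semidefinite program. With two, exact maximisation is NP-hard. With any number, a fixed additive accuracy on the scale $\Lambda$ is attainable in randomised polynomial time. None of the algorithms needs to identify, separate or count the sources of the other sign.

## Appendix A. Proof of Convexity

The first proposition is a one-sided relative of Banach's theorem on symmetric multilinear forms. It holds for any fully symmetric fourth order tensor, and it implies (4).

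**Proposition 1.** *From $X\in\mathcal D$ one can compute, in deterministic polynomial time, a vector $u$ with $|u|\le1$ and $\Psi(u)\ge q(X)$.*

*Proof.* If $q(X)\le0$, take $u=0$. If $X=vv^T$, take $u=v$. Otherwise $X$ has rank at least two, so $\operatorname{tr}X^2<1$.

Let $v=X^{1/2}\xi$, where the $\xi_i$ are independent and equal $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Their moments up to order four are those of a standard Gaussian, whence

$$\mathrm E\,v_iv_jv_hv_k=X_{ij}X_{hk}+X_{ih}X_{jk}+X_{ik}X_{jh}.$$

By the symmetry of the tensor, $\mathrm E\,\Psi(v)=3q(X)$. Also $\mathrm E|v|^4=(\operatorname{tr}X)^2+2\operatorname{tr}X^2<3$. So $\Psi(v)-q(X)|v|^4$ has positive expectation.

This is a quartic polynomial in $\xi$, and its conditional expectations are computable in polynomial time. Fix the $\xi_i$ one after another, keeping the conditional expectation positive. The resulting $v$ is nonzero, and $u=v/|v|$ has $\Psi(u)>q(X)$. ∎

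*Proof of Theorem 1.* (i) Let $u$ be any stationary point on the sphere with $\psi=\Psi(u)>0$. A maximiser is one such point. Put $Y=uu^T$. Stationarity reads

$$\mathcal T(Y)\,u=\sum_l\lambda_l(a_l^Tu)^3a_l=\psi u .$$

The matrix $\mathcal T(Y)=\sum_l\lambda_l(a_l^Tu)^2a_la_l^T$ is a rank one matrix minus a positive semidefinite one, so it has at most one positive eigenvalue. That eigenvalue is $\psi$, and therefore

$$\mathcal T(Y)\preceq\psi\,uu^T .\tag{12}$$

For $X\succeq0$, set

$$\alpha_X=\sqrt{\lambda_1}\,a_1^TXa_1\ge0,\qquad\beta_X=\big(\sqrt{-\lambda_l}\,a_l^TXa_l\big)_{l\ge2}.$$

If $q(X)>0$, then $\alpha_X$ is the length of the plane vector $(\sqrt{q(X)},|\beta_X|)$, and likewise for $Y$. Two applications of Cauchy–Schwarz give Aczél's inequality

$$\sqrt{q(X)q(Y)}\le\alpha_X\alpha_Y-|\beta_X||\beta_Y|\le\alpha_X\alpha_Y-\beta_X^T\beta_Y=\langle X,\mathcal TY\rangle .$$

By (12), the right side is at most $\psi\,u^TXu$. Hence $q(X)\le\psi(u^TXu)^2$, and this also holds when $q(X)\le0$.

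Taking $X=vv^T$ gives $\Psi(v)\le\psi(u^Tv)^4$. So $\psi=\Psi_\star$, and $\pm u$ are the only maximisers. As $u$ was an arbitrary positive stationary point, (i) follows.

(ii) A matrix $X\succeq0$ is feasible for one of the signs exactly when $q(X)\ge1$, that is, when $\alpha_X\ge\sqrt{1+|\beta_X|^2}$. These matrices form a nonempty convex set on which $\langle L,X\rangle$ does not vanish. Exactly one sign therefore occurs. On this set, (10) gives

$$\operatorname{tr}X\ge u_\star^TXu_\star\ge\Psi_\star^{-1/2}.$$

Both are equalities only for $X=u_\star u_\star^T/\sqrt{\Psi_\star}$, which is feasible.

(iii) With $\Lambda=1$, (5) gives $|\langle L,X\rangle|\le1$ and $q(X)\le1$ on $\mathcal D$. For a level $\psi\in[0,1]$, maximise the two concave functions

$$\pm\langle L,X\rangle-\sqrt{\psi+\langle X,\mathcal NX\rangle}$$

over $\mathcal D$, to accuracy $\delta=\epsilon/4$. If $\psi\le\max_{\mathcal D}q$, one of the maxima is nonnegative. The computed matrix then satisfies $\psi+\langle X,\mathcal NX\rangle\le(|\langle L,X\rangle|+\delta)^2$, so $q(X)\ge\psi-3\delta$.

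Each test thus either produces such a matrix or proves that $\psi>\max_{\mathcal D}q$. After $\lceil\log_2(1/\delta)\rceil$ bisection steps, starting from $X=0$ at level $0$, we hold a matrix with $q(X)\ge\max_{\mathcal D}q-4\delta$. Proposition 1 converts it into a filter. ∎

## Appendix B. Comparison with the Wiener Filter

*Proof of Theorem 2.* Let $w=a_1/|a_1|^2$, so that $a_1^Tw=1$ and $|w|^2=1+1/S$. For $l\ge2$ put $\alpha_l=a_l^Tw$. By (2), $\sum_{l\ge2}\alpha_l^2\le1/S$, and thus

$$\Psi(w)\ge\lambda_1(1-\gamma/S^2)>0 .$$

So $\Psi_\star>0$, which forces $a_1^Tu_\star\ne0$. Write $u=u_\star/(a_1^Tu_\star)=w+d$, with $d\perp a_1$. For any filter of this form,

$$S/\mathrm{SINR}(u)=S(|u|^2-1)=1+S|d|^2 .\tag{13}$$

Put $\beta_l=a_l^Td$, so that $\sum_l\beta_l^2\le|d|^2$. Take the inner product of $d$ with the stationarity equation $\sum_l\lambda_l(a_l^Tu)^3a_l=\Psi_\star|u|^2u$. Since the cube is increasing, $(\alpha+\beta)^3\beta\ge\alpha^3\beta$, and we obtain

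$$\Psi_\star|u|^2|d|^2=-\sum_{l\ge2}|\lambda_l|(\alpha_l+\beta_l)^3\beta_l\le\gamma\lambda_1\sum_{l\ge2}|\alpha_l|^3|\beta_l|\le\gamma\lambda_1S^{-3/2}|d| .$$

On the other hand,

$$\Psi_\star|u|^2\ge\Psi_\star|w|^2\ge\frac{\Psi(w)}{|w|^2}\ge\lambda_1\frac{1-\gamma/S^2}{1+1/S}.$$

Together these give $\sqrt S\,|d|\le\gamma(1+S)/(S^2-\gamma)$. With (13), this is (11).

For the lower bound, let $\beta\downarrow0$, put $\alpha=\sqrt{1-2\beta^2}$, and take

$$a_1=(\alpha,\theta),\quad a_2=(\beta,\tfrac12),\quad a_3=(-\tfrac\beta2,\tfrac12),\qquad(\lambda_1,\lambda_2,\lambda_3)\propto(1,-\mu,-\gamma).$$

The common factor is chosen so that all the kurtoses lie in $[-2,2]$, where every value is realised by some distribution. Define $\theta$ and $\mu$ by

$$\alpha^3\theta-4\alpha\beta^2\theta^3=\tfrac3{16}\gamma\beta^3,\qquad\mu=\tfrac\gamma2+8\alpha\theta^3/\beta ,$$

using the root $\theta\sim\frac3{16}\gamma\beta^3$. Then $\mu\to\gamma/2$, so the kurtosis ratio is $\gamma$ for small $\beta$. The matrix

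$$I-\sum_la_la_l^T=\begin{pmatrix}3\beta^2/4&-\beta/4-\alpha\theta\\-\beta/4-\alpha\theta&1/2-\theta^2\end{pmatrix}$$

is positive definite for small $\beta$, and serves as the noise covariance.

The cumulants with indices $1112$ and $1222$ are proportional to

$$\alpha^3\theta-\tfrac12\mu\beta^3+\tfrac1{16}\gamma\beta^3\qquad\text{and}\qquad\alpha\theta^3-\tfrac18\mu\beta+\tfrac1{16}\gamma\beta ,$$

and both vanish. Reversing the second coordinate therefore gives another mixture with the same second and fourth order cumulants, and with target vector $(\alpha,-\theta)$.

Any filter makes an angle of at least $\arctan(\theta/\alpha)$ with one of the two target lines. For that mixture, either its SINR is zero or $|d|\ge\theta$ in (13). Finally $S\sim1/(2\beta^2)$, so $S\theta^2\sim\frac9{2048}\gamma^2/S^2$, and $\frac9{2048}>\frac1{250}$. ∎

## Appendix C. Proof of the Approximation Scheme

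*Proof of Theorem 3.* Take $\Lambda=1$. Let $X_\star$ maximise $q$ over $\mathcal D$, and put $w_\star=\mathcal LX_\star$. By Proposition 1, it suffices to find $w$ with $q(X_w)\ge q(X_\star)-\epsilon$.

(i) Let $\mathcal P$ be the positive spectral part of $\mathcal T$. By (5), $w_\star$ lies in the unit ball of $\mathbb R^p$. Try all points of norm at most $2$ in the cubic grid of mesh $2\sqrt{\epsilon/p}$. Their cells lie in the ball of radius $3$, whose volume is at most $(18\pi e/p)^{p/2}$. There are thus at most $(39/\epsilon)^{p/2}$ points. One of them has $|w-w_\star|^2\le\epsilon$, and (8) gives

$$q(X_w)\ge\phi_w(X_w)\ge\phi_w(X_\star)\ge q(X_\star)-\epsilon .$$

(ii) We first check that (9) is feasible. We have

$$V(\mathcal P_0)=\sum_{l\le p}\lambda_l|a_l|^2a_la_l^T\preceq I,\qquad\operatorname{tr}V(\mathcal P_0)\le\min(p,m).$$

This is the only use of the number of sources, so $p$ may be replaced by $m$ throughout. Since $V(\mathcal I)=\frac{m+1}2I$, the operator $\mathcal P_0+\mathcal I/(m^2+m)$ satisfies (9) with an inverse polynomial margin. The feasible set is bounded, because $\operatorname{tr}\mathcal P=\operatorname{tr}V(\mathcal P)$.

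Now let $\mathcal P$ be any solution of (9). For $|v|\le1$,

$$|\mathcal L(vv^T)|^2=\sum_k(v^TL_kv)^2\le\sum_k|L_kv|^2\le2 .$$

As $\mathcal D$ is the convex hull of these matrices $vv^T$, it follows that $|w_\star|^2\le2$.

Suppose that $w$ satisfies the spectral norm bound

$$\Big\|\sum_k(w-w_\star)_kL_k\Big\|\le\epsilon/4 .\tag{14}$$

On $\mathcal D$, the function $\phi_w-\phi_{w_\star}$ then differs from a constant by at most $\epsilon/2$. Consequently

$$q(X_w)\ge\phi_{w_\star}(X_w)\ge\phi_{w_\star}(X_\star)-\epsilon=q(X_\star)-\epsilon .$$

It remains to bound the probability of (14) for $w=g/t$. The matrix Khintchine inequality [22] states that, for symmetric matrices $L_k$, independent standard Gaussians $g_k$ and integers $j\ge1$,

$$\mathrm E\operatorname{tr}\Big(\sum_kg_kL_k\Big)^{2j}\le(2j-1)!!\,\operatorname{tr}\Big(\sum_kL_k^2\Big)^j .$$

By (9) and $(2j-1)!!\le j^j$, the right side is at most $p(2j)^j$. Take $j=\lceil\ln2p\rceil$ and $\rho=\sqrt{2ej}$, so that $t=4\rho/\epsilon$. By Markov's inequality, the symmetric set

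$$B=\Big\{h:\ \Big\|\sum_kh_kL_k\Big\|\le\rho\Big\}$$

has Gaussian measure at least $1-pe^{-j}\ge\frac12$. Condition (14) says that $g\in tw_\star+B$. Shifting the Gaussian density and using $B=-B$, we get

$$\Pr\{g\in tw_\star+B\}=e^{-t^2|w_\star|^2/2}\,\mathrm E\big[1_B(g)\cosh(t\,w_\star^Tg)\big]\ge\tfrac12e^{-t^2}.$$

The probability that all the draws in Table 1 fail is thus at most $e^{-2}<\frac14$. Their number is $(2p)^{O(1/\epsilon^2)}$. ∎

*Proof of Corollary 1.* Take $\sigma=-1$ and $\Lambda=2$, so that $0\le\Psi\le2$ on the unit ball. For a unit vector $u$, the least cost over all rescalings of the output $u^Tz$ is $1-1/(3-\Psi(u))$. This is a decreasing, 1-Lipschitz function of $\Psi(u)$. Compute an $\epsilon/2$-optimal filter and normalise it, or take any unit vector if it is zero. Neither operation lowers $\Psi$. ∎

*Proof of Corollary 2.* The three procedures that maximise $q$ over $\mathcal D$ use only the self-adjointness of $\mathcal T$ and the bound $\mathcal T\preceq\mathcal P_0$. If $\widehat{\mathcal T}$ is the estimate, they therefore apply to $\widehat{\mathcal T}-\Delta\mathcal I$, which lies between $\mathcal T-2\Delta\mathcal I$ and $\mathcal T$. They return $X$ with $\langle X,\widehat{\mathcal T}X\rangle\ge\Psi_\star-2\Delta-\epsilon\Lambda$. Apply Proposition 1 to the estimated tensor. Passing from the estimated contrast to $\Psi$ costs at most another $\Delta$. ∎

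## Appendix D. Proof of Hardness

The notation of this appendix is local. Let $\mathcal C$ be the cone of finite sums of fourth powers of real linear forms. It is stable under linear substitutions. For a form $g$, let $\|g\|_1$ be the sum of the moduli of its coefficients. We use two published facts.

* **Motzkin–Straus [23].** For a graph with clique number $\omega$, we have $\max_{|v|=1}2\sum_{i\sim j}v_i^2v_j^2=1-1/\omega$, where each edge is counted once.
* **The dual of Hilbert's theorem [24].** Write a quartic form in three variables as $F=\sum_{|\alpha|=4}\binom4\alpha\mu_\alpha v^\alpha$, and define a linear functional by $\mu(v^\alpha)=\mu_\alpha$. Then $F\in\mathcal C$ if and only if $\mu(Q^2)\ge0$ for every quadratic form $Q$.

**Proposition 2.** *There is an absolute rational constant $c\in(0,1]$ such that, in any number of variables, $|v|^4+g\in\mathcal C$ for every quartic form $g$ with $\|g\|_1\le c$.*

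*Proof.* Let the $\xi_i$ be independent, equal to $0$ with probability $\frac12$, to each of $\pm1$ with probability $\frac16$, and to each of $\pm2$ with probability $\frac1{12}$. Then $\mathrm E(\xi^Tv)^4=3|v|^4$.

The Vandermonde matrix of the five values is invertible. So there are functions $\chi_a$ with $\mathrm E[\chi_a(\xi_i)\xi_i^b]=\delta_{ab}$ for $0\le a,b\le4$. For $|\alpha|=4$, put $\chi_\alpha=\prod_{\alpha_i>0}\chi_{\alpha_i}(\xi_i)$. This product has at most four factors, so it is bounded by an absolute constant. It satisfies $\mathrm E[\chi_\alpha\xi^\beta]=\delta_{\alpha\beta}$ for $|\beta|=4$. Hence

$$|v|^4+\sum_\alpha g_\alpha v^\alpha=\mathrm E\Big[\Big(\tfrac13+\sum_\alpha g_\alpha\tbinom4\alpha^{-1}\chi_\alpha\Big)(\xi^Tv)^4\Big].$$

The weight in parentheses is nonnegative when $\|g\|_1$ is small enough. ∎

**Proposition 3.** *Let $\nu\ge1$. Let $W(v,\zeta)$ be a quartic form in two groups of real variables, of degree at most one in $\zeta$, with $\|W\|_1\le c\nu^2$. Then $|(v,\zeta)|^4+\nu^4|v|^4+W\in\mathcal C$.*

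*Proof.* We have

$$|(v,\zeta)|^4+\nu^4|v|^4=|(\nu v,\zeta/\nu)|^4+|v|^4+(1-\nu^{-4})|\zeta|^4 .$$

In the variables $(\nu v,\zeta/\nu)$, each coefficient of $W$ is divided by $\nu^2$ or $\nu^4$. Proposition 2 therefore applies to the first term on the right plus $W$. It applies with $g=0$ to the other two terms. ∎

*Proof of Theorem 4(i).* We reduce from the question whether a graph on $N$ vertices has a clique of size $r$, where $3\le r\le N$. The candidate cliques will be encoded in the ternary digits of one angle, and a chain of quartic forms will read those digits.

**Step 1: the graph.** Put

$$g(v)=(r-2)|v|^4-2(r-1)\sum_{i\sim j}v_i^2v_j^2 .$$

If there is no $r$-clique, then $g\ge0$ everywhere, by Motzkin–Straus. At the indicator vector of an $r$-clique, $g=-r$. Let $D$ be the least integer with $3^D\ge8\pi\|g\|_1$, and let $J=ND$.

**Step 2: a chain that triples an angle.** Take complex variables $\zeta_0,\dots,\zeta_J$, each viewed as two real variables, and write $Z_k=(\zeta_0,\dots,\zeta_k)$. For $0\le k<J$ define

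$$h_k=\big(|Z_{k+1}|^2-(k+2)|\zeta_k|^2\big)^2+2(k+2)\,\big|\zeta_k^2-\zeta_{k+1}\bar\zeta_k\big|^2 .$$

These forms are nonnegative, and they all vanish on the curve

$$\zeta_k=\exp(\mathrm i\,3^k\varphi),\qquad0\le k\le J .\tag{15}$$

In $W_k=2(h_k-|Z_{k+1}|^4)$, the terms in $|\zeta_k|^2|\zeta_{k+1}|^2$ cancel. Thus $W_k$ has degree at most one in $\zeta_{k+1}$. Choose an integer $\nu=\mathrm{poly}(J)$ with $\|W_k\|_1\le c\nu^2$ for all $k$. Proposition 3 gives

$$2h_k+\nu^4|Z_k|^4-|Z_{k+1}|^4\in\mathcal C .$$

Multiply by $\nu^{-4(k+1)}$ and sum over $k$. With $H=2\sum_k\nu^{-4(k+1)}h_k$, the sum telescopes to

$$H+|\zeta_0|^4-\nu^{-4J}|Z_J|^4\in\mathcal C .$$

Now set

$$\tau=\frac{c\,\nu^{-4J}}{\|g\|_1},\qquad G=H+\tau\,g(\operatorname{Re}\zeta_D,\operatorname{Re}\zeta_{2D},\dots,\operatorname{Re}\zeta_{ND}).$$

By Proposition 2, $\nu^{-4J}|Z_J|^4+\tau g\in\mathcal C$. Adding the two memberships yields

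$$G+|\zeta_0|^4\in\mathcal C .\tag{16}$$

**Step 3: the sign of $G$.** If there is no $r$-clique, then $G\ge0$ everywhere. Otherwise fix one, let $d_i=0$ on it and $d_i=\lfloor3^D/4\rfloor$ off it, and take

$$\varphi=2\pi\sum_{i=1}^Nd_i\,3^{-(i+1)D}.$$

Modulo $2\pi$, the angle $3^{iD}\varphi$ is within $2\pi3^{-D}$ of $0$ on the clique, and within $2\pi3^{-D}$ of $\pi/2$ off it. At the point (15), each argument of $g$ is therefore within $2\pi3^{-D}$ of the corresponding entry of the indicator vector.

On $[-1,1]^N$, the form $g$ is $4\|g\|_1$-Lipschitz for the maximum norm. So $g\le-r+1\le-1$, and $G\le-\tau$ at this point. Also $0\le\varphi\le2\pi3^{-D}$, whence $\cos\varphi\ge\frac12$.

**Step 4: replacing $|\zeta_0|^4$ by two fourth powers.** In real variables $s,t,b$, let

$$f_0=(sb-t^2)^2+b^2t^2+b^4,\qquad F_0=f_0+(s+t)^4+(s-t)^4 .$$

Let $\mu$ be the functional of $F_0$. For $Q=c_1s^2+c_2t^2+c_3b^2+c_4sb+c_5st+c_6tb$, and with $c_7=c_1+c_2$, direct expansion gives

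$$\mu(Q^2)=\big(2c_7^2+\tfrac13c_7c_3+c_3^2\big)+\big(c_2^2-\tfrac13c_2c_4+\tfrac16c_4^2\big)+\big(2c_5^2-\tfrac13c_5c_6+\tfrac16c_6^2\big).$$

Each bracket is positive definite, so $F_0$ is an interior point of $\mathcal C$ in three variables. Hence there is an absolute rational constant $c_0\in(0,1]$ with

$$F_0-c_0(\ell^2s^2+t^2)^2\in\mathcal C\qquad\text{for all }\ell\in[0,1].\tag{17}$$

Take $\ell=c_0\tau/4$, substitute $\zeta_0=\ell s+\mathrm it$ in $G$, and put $f=f_0+c_0G$. This is a quartic form in $m=2J+3$ real variables, with rational coefficients computable in polynomial time. By (16) and (17),

$$f+(s+t)^4+(s-t)^4\in\mathcal C .\tag{18}$$

If there is no $r$-clique, then $f\ge0$. If there is one, use the point of Step 3, with $s=(\cos\varphi)/\ell$, $t=\sin\varphi$ and $b=t^2/s\le2\ell$. There $f_0\le b^2+b^4\le8\ell^2\le c_0\tau/2$, and so

$$f\le-c_0\tau/2\quad\text{at a point of squared norm at most }\ell^{-2}+J+2 .\tag{19}$$

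**Step 5: the mixture.** By (18),

$$-f(u)=(s+t)^4+(s-t)^4-\sum_{l=3}^n(k_l^Tu)^4$$

for some vectors $k_l$, where $u$ lists all the variables. Let $k_1,k_2$ represent the forms $s\pm t$. By Carathéodory's theorem we may take $n\le m^4+2$. For $l\ge3$, the fourth power of the $i$th entry of $k_l$ is at most the coefficient of $u_i^4$ in (18). We can thus compute, without finding the $k_l$, an integer $R$ of polynomial length with $\sum_l|k_l|^2\le R^2$.

Take $a_l=k_l/R$, with $\lambda_1=\lambda_2=1$ and $\lambda_l=-1$ otherwise, and add Gaussian noise of covariance $I-\sum_la_la_l^T$. This is a mixture (2) with $p=2$ and $\Psi=-f/R^4$. Its cumulants are computable in polynomial time.

Without an $r$-clique, $\Psi_\star=0$. With one, (19) gives $\Psi_\star\ge2\epsilon$ for an explicit $\epsilon=2^{-\mathrm{poly}(N)}$. Testing whether an $\epsilon$-optimal filter has positive contrast therefore decides the clique problem. Both assertions follow. ∎

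*Proof of Theorem 4(ii).* Given a graph on $N$ vertices, take $m=N$. For each edge $i\sim j$, use two sources with vectors $(e_i\pm e_j)/\sqrt{3N}$ and $\lambda=1$. For each vertex $i$, use one source with vector $e_i/\sqrt3$ and $\lambda=-2\deg(i)/N^2$. Then $\sum_la_la_l^T\preceq I$, and Gaussian noise completes the model. The terms $u_i^4$ cancel, leaving

$$\Psi(u)=\frac4{3N^2}\sum_{i\sim j}u_i^2u_j^2,\qquad\Psi_\star=\frac2{3N^2}\Big(1-\frac1\omega\Big).$$

The possible values of $\Psi_\star$ differ by at least $2/(3N^4)$. With $\Lambda=1$ and $\epsilon=1/(2N^4)$, an $\epsilon$-optimal filter therefore determines the clique number $\omega$. ∎
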